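\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\GG{\mathcal{G}}
\def\PP{\mathcal{P}}
\def\CC{\mathcal{C}}
\def\QQ{\mathcal{Q}}
\def\eps{\varepsilon}

\begin{document}

\begin{center}
{\LARGE\bf Exact rates of estimation for a sum of tempered fractional Brownian motions with drift}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent{\bf Abstract.}~~We determine how far the $\sqrt N$-theory of moment estimators for a tempered fractional Brownian motion extends to the model $X_t=\mu t+\sum_{j=1}^k\sigma_jB_{H_j,\lambda_j}(t)$, with a fixed number $k$ of independent components. The pairs $(H_j,\lambda_j)$ lie in a compact rectangle of $(0,\infty)^2$, and the $\sigma_j$ are bounded and may vanish. The loss is the bounded Lipschitz distance between the measures $\sum_j\sigma_j^2\delta_{(H_j,\lambda_j)}$. For $k\ge2$ and any $N$ deterministic observation times, we prove the minimax lower bound $N^{-1/(4k-2)}$, $N^{-1/(8k-8)}$ or $N^{-1/(8k-6)}$, according as the range of $H$ has length less than $1$, in $[1,2)$, or at least $2$. Near an interior model with $k$ distinct nonzero components the bound is $N^{-1/(4s-2)}$, where $s$ is read off from the integer differences between Hurst indices that share a tempering parameter. One moment estimator attains all these rates at every fixed step, although $3k$ moments never identify the noise when $k\ge2$. The same exact rates hold for finite gamma mixtures whose shapes and rates lie in a compact rectangle.

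\section{Introduction}

The tempered fractional Brownian motion (tfBm) $B_{H,\lambda}$ was introduced in \cite{MS} and is used to model turbulence and geophysical flows \cite{BDS}. Its increments are those of a stationary Mat\'ern process with smoothness $H$ and inverse range $\lambda$. Unlike the fractional Brownian motion, it exists for every $H>0$.

Wavelet estimators of its parameters are studied in \cite{BDS}. Recently, El Omari and Nadarajah \cite{EN} considered a tfBm with linear drift and matched three filtered second moments to $(\sigma^2,H,\lambda)$. They obtain asymptotic normality at rate $\sqrt N$, for a large step and under restrictions on $H$ and $\lambda$. They point to the success of moment methods in mixed fractional models, and suggest extending their methodology to richer tempered models. We determine the limits of such an extension for the model
\begin{equation}\label{model}
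X_t=\mu t+\sum_{j=1}^k\sigma_jB^{(j)}_{H_j,\lambda_j}(t),\qquad t\ge0,
\end{equation}
where the $k$ tfBms are independent.

Components can be relabelled, merged or absent, so the noise parameter is the measure $G=\sum_j\sigma_j^2\delta_{(H_j,\lambda_j)}$. Fix $M>0$ and a rectangle $\Theta=[\underline H,\overline H]\times[\underline\lambda,\overline\lambda]\subset(0,\infty)^2$ with nonempty interior. Let $\GG_k$ be the set of nonnegative measures carried by at most $k$ points of $\Theta$, with mass at most $M$. Errors are measured in the bounded Lipschitz norm
\[
\norm{\nu}=\sup\Big\{\int\phi\,d\nu:\ |\phi|\le1,\ \mathrm{Lip}(\phi)\le1\Big\}.
\]

Our first result is that the minimax rate over $\GG_k$ is $N^{-1/(2r)}$, where, with $d=\lfloor\overline H-\underline H\rfloor$,
\begin{equation}\label{r}
r=r(k,d)=\begin{cases}
2k-1,& d=0\ \text{ or }\ k=1,\\
4k-4,& d=1\ \text{ and }\ k\ge2,\\
4k-3,& d\ge2\ \text{ and }\ k\ge2.
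\end{cases}
\end{equation}
The lower bound holds for every deterministic choice of $N$ times, and a moment estimator attains it at every fixed step. Thus the rate of \cite{EN} cannot be improved for one component. For two components the best rate is already $N^{-1/6}$, $N^{-1/8}$ or $N^{-1/10}$.

Our second result shows that keeping the components apart does not always restore the rate $N^{-1/2}$. Call $G_0\in\GG_k$ \emph{separated} if it has exactly $k$ atoms, all interior to $\Theta$, and mass less than $M$. A \emph{chain of length $s$} is a sequence of integers
\begin{equation}\label{chain}
n_0<n_1<\dots<n_{s-1}\quad\text{with}\quad n_j-n_0\le2j-1\quad(1\le j\le s-1).
\end{equation}
Let $s(G_0)$ be the largest $s$ for which $G_0$ has atoms $(H+n_j,\lambda)$, $0\le j<s$, for some $H$, $\lambda$ and some chain. The minimax rate over a small fixed neighbourhood of a separated $G_0$ is $N^{-1/(4s(G_0)-2)}$. It equals $N^{-1/2}$ exactly when no two components have the same $\lambda$ and Hurst indices differing by one. For three components with a common $\lambda$, for example, we get
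\[
\begin{array}{c|cccc}
(H_1,H_2,H_3)&(\frac12,\frac32,\frac52)&(\frac12,\frac32,\frac72)&(\frac12,\frac32,\frac92)&(\frac12,\frac52,\frac92)\\[1mm]\hline
\text{local rate}&N^{-1/10}&N^{-1/10}&N^{-1/6}&N^{-1/2}
\end{array}
\]

For sums of untempered processes, see the moment estimators in \cite{MMORV} and the optimal high-frequency rates in \cite{CDM}. Chen et al.\ \cite{CMLL} prove non-identifiability results for sums of Mat\'ern processes on a bounded domain. The closest earlier work concerns finite mixtures of distributions. The exponent $2k-1$ is the one found by Heinrich and Kahn \cite{HK} for strongly identifiable mixtures, and it is attained by moment methods in \cite{WY,WMN}. Our problem reduces to gamma mixtures, which are not strongly identifiable. Ho and Nguyen \cite{HN} showed that these are singular when two components have the same rate and shapes differing by one, and they list the rate of the likelihood estimator in that case as unknown. We obtain the exact global and local minimax rates for this model too. To our knowledge, the exponents $4k-4$ and $4k-3$ and the rule \eqref{chain} are new.

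Several tools are borrowed. The count of sign changes in Appendix B1 is a quantitative form of the Rolle argument of Birkhoff interpolation \cite{AS,LJR}, which was applied to sums of shifted powers in \cite{GK}. Reduction to one dimension by projection is used in \cite{DWYZ}, and arguments by normalized subsequences in \cite{HK,HN}. Quadrature and sign changes have recently been applied to a different singular family, the location-scale Gaussian mixtures \cite{ZZ}; see also \cite{Gauss} for minimax rates in that family.

The paper is arranged in the following way. Section \ref{S2} introduces the statistics and represents their means by gamma kernels. Section \ref{S3} proves the lower bounds, and Section \ref{S4} constructs the estimator. Section \ref{S5} treats gamma mixtures, and Section \ref{S6} concludes. Appendix A contains the quadrature formulas behind the lower bounds, and Appendix B the inequality behind the upper bounds.

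We write $\PP_q$ for the real polynomials of degree at most $q$, and $\GG_k(G_0,\eta)$ for the closed ball of $\GG_k$ with centre $G_0$ and radius $\eta$. The positive constants $c,C$ may change from line to line. They may depend on $k,\Theta,M$, on the step $h$ when one is used, and on $G_0,\eta$ in local statements. They never depend on $N$, $\mu$ or $\eps$. The notation $u\asymp v$ means $cv\le u\le Cv$.

\section{Preliminary results}\label{S2}

The tfBm is a centred Gaussian process with stationary increments that starts at $0$. By its harmonizable representation \cite{MS}, the process \eqref{model} satisfies
\begin{equation}\label{spectral}
\mathrm{Var}\Big(\sum_lu_lX_{t_l}\Big)=\int_\R\Big|\sum_lu_l(e^{i\omega t_l}-1)\Big|^2f_G(\omega)\,d\omega,\qquad
f_G(\omega)=\sum_{j=1}^k\frac{\sigma_j^2\,\Gamma(H_j+\frac12)^2}{2\pi(\lambda_j^2+\omega^2)^{H_j+1/2}}.
\end{equation}
Set $K=[\underline H,\overline H]\times[\underline\lambda^2,\overline\lambda^2]$ and
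\[
G^*=\sum_j\sigma_j^2\,\Gamma(H_j+\tfrac12)\,\delta_{(H_j,\lambda_j^2)},\qquad
F_G(t)=\int_Kt^{a-1}e^{-bt}\,dG^*(a,b).
\]
The change of variables is bi-Lipschitz, and $\Gamma(H+\frac12)$ and its reciprocal are Lipschitz on $\Theta$. A bounded Lipschitz function on a subset of a Euclidean space extends to the whole space with the same bounds. Hence
\begin{equation}\label{equiv}
\norm{G_1^*-G_2^*}\asymp\norm{G_1-G_2}.
\end{equation}
Euler's integral gives
\begin{equation}\label{fF}
f_G(\omega)=\frac1{2\pi}\int_0^\infty F_G(t)\,t^{1/2}e^{-t\omega^2}dt.
\end{equation}
The increments of $X_t-\mu t$ are therefore those of a stationary process with covariance
\begin{equation}\label{R}
R_G(\tau)=\int_\R e^{i\omega\tau}f_G(\omega)\,d\omega=\frac1{2\sqrt\pi}\int_0^\infty F_G(t)\,e^{-\tau^2/(4t)}dt.
\end{equation}

Suppose that $X$ is observed at $0,h,\dots,Nh$. For $1\le j\le N/4$ put $N_j=\lfloor N/j\rfloor-1$ and
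\[
\widehat U_j=\frac1{N_j}\sum_{i=0}^{N_j-1}\big(X_{(i+2)jh}-2X_{(i+1)jh}+X_{ijh}\big)^2.
\]
This is the statistic $\overline X^{2,2}_{N_j}(jh)$ of \cite{EN}. It does not involve $\mu$.

\begin{lemma}\label{Lmom}
For all $G\in\GG_k$ and $1\le j\le N/4$ we have $\mathrm{Var}(\widehat U_j)\le Cj/N$ and $\E\widehat U_j=U_j(G)$, where
\[
U_j(G)=\int_0^\infty F_G(t)\kappa_j(t)\,dt,\qquad
\kappa_j(t)=\frac{3-4e^{-j^2h^2/(4t)}+e^{-j^2h^2/t}}{\sqrt\pi}.
\]
\end{lemma}

\begin{proof}
With $\tau=jh$, the covariance of the second differences at lag $i$ is
\[
6R_G(i\tau)-4R_G((i+1)\tau)-4R_G((i-1)\tau)+R_G((i+2)\tau)+R_G((i-2)\tau).
\]
Taking $i=0$ gives the mean. Since $\underline\lambda^2t/4+\tau^2/(4t)\ge\underline\lambda|\tau|/2$, formula \eqref{R} gives $0\le R_G(\tau)\le Ce^{-\underline\lambda|\tau|/2}$. The covariance at lag $i$ thus has modulus at most $Ce^{-\underline\lambda h|i|/2}$, uniformly in $j$. For a centred Gaussian pair, $\mathrm{Cov}(Y^2,Z^2)=2\,\mathrm{Cov}(Y,Z)^2$. Hence $\mathrm{Var}(\widehat U_j)\le C/N_j$, and $N_j\ge N/(2j)$.
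\end{proof}

Integer differences of Hurst indices matter because $-\partial_b(t^{a-1}e^{-bt})=t^ae^{-bt}$. Up to a constant, a component with index $H+n$ acts as the $n$th derivative in $\lambda^2$ of a component with index $H$. The difference between two nearby models then behaves like a functional
\begin{equation}\label{T}
T(Q)=\sum_i\gamma_i\,Q^{(n_i)}(x_i)
\end{equation}
with at most $k$ positive and at most $k$ negative coefficients. We call $n_i$ the \emph{level} of the $i$th term. The lower bounds come from functionals that annihilate polynomials of high degree. The upper bounds come from showing that a higher degree cannot be reached, even approximately.

\section{Lower bounds for the noise parameters}\label{S3}

\begin{theorem}\label{TH1}
Let $N\ge1$, let $0<t_1<\dots<t_N$ be deterministic, and let $\widetilde G$ be any estimator based on $X_{t_1},\dots,X_{t_N}$. The drift may be known. The following bounds hold with constants that do not depend on the times.
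\begin{itemize}
\item[{\rm\bf(i)}] With $r$ given by \eqref{r},
\[
\sup_{G\in\GG_k}\E_G\Vert\widetilde G-G\Vert\ge cN^{-1/(2r)}.
\]
\item[{\rm\bf(ii)}] If $G_0$ is separated and $s=s(G_0)$, then for every $\eta>0$,
\[
\sup_{G\in\GG_k(G_0,\eta)}\E_G\Vert\widetilde G-G\Vert\ge cN^{-1/(4s-2)}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
The theorem covers both sampling schemes of \cite{EN}: a fixed step, and a fine dyadic grid combined with a coarse grid. The two models compared in (ii) have the same Hurst indices and have all $\sigma_j^2$ bounded away from zero. So (ii) remains true when the Hurst indices are known.
\end{remark}

From now on, $\rho=r$ in the global case (i), and $\rho=2s(G_0)-1$ in the local case (ii).

\begin{lemma}\label{Lpair}
In each case there are a point $(a,b)\in K$ and, for all small $\eps>0$, measures $G_+,G_-\in\GG_k$ with the following properties.
\begin{itemize}
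\item[{\rm(a)}] $G_+^*$ has an atom of mass at least $c$ at distance at least $c\eps$ from the support of $G_-^*$.
\item[{\rm(b)}] $F_{G_-}(t)\ge c\,t^{a-1}e^{-bt}$ for all $t>0$.
\item[{\rm(c)}] $|F_{G_+}(t)-F_{G_-}(t)|\le C\eps^\rho\,t^{a+\rho-1}e^{-(b-\eps)t}$ for all $t>0$.
\end{itemize}
In case {\rm(ii)}, $G_\pm\to G_0$ as $\eps\to0$.
\end{lemma}

\begin{proof}
In both cases we shall have
\begin{equation}\label{diff}
G_+^*-G_-^*=\sum_i\eps^{n_i}\gamma_i\,\delta_{(a+n_i,\,b-\eps x_i)},\qquad x_i\in[0,1],
\end{equation}
where the functional \eqref{T} vanishes on $\PP_{\rho-1}$ and satisfies $|T(Q)|\le C\max_{p\le\rho}\sup_{[0,1]}|Q^{(p)}|$. Subtracting a Taylor polynomial from $Q$ gives $|T(Q)|\le C\sup_{[0,1]}|Q^{(\rho)}|$. This proves (c), because
\[
F_{G_+}(t)-F_{G_-}(t)=t^{a-1}e^{-bt}\,T(Q)\quad\text{for }Q(x)=e^{\eps tx}.
\]

\emph{Case {\rm(i)}.} If $d=0$ or $k=1$, take
\[
T(Q)=\sum_{i=0}^{2k-1}(-1)^i\binom{2k-1}{i}Q\Big(\frac i{2k-1}\Big).
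\]
Otherwise we use Lemma \ref{Lquad} with $q=2k-3$. If $d=1$, we apply it with $\phi=\psi=1$ and $p=k-2$. Then $\int_0^1g_uQ'=Q(1)-2Q(u)+Q(0)$, so
\[
T(Q)=Q(1)-2Q(u)+Q(0)-\sum_{l=1}^qe_lQ'(y_l)
\]
vanishes on $\PP_{4k-5}$. If $d\ge2$, we apply it with $\phi(x)=x$, $\psi(x)=1-x$ and $p=k-1$. Integration by parts gives $\int_0^1g_uQ''=Q(1)-Q(0)-Q'(u)$, so
\[
T(Q)=Q(1)-Q(0)-Q'(u)-\sum_{l=1}^qe_lQ''(y_l)
\]
vanishes on $\PP_{4k-4}$.

Each of these functionals vanishes on $\PP_{r-1}$ and has exactly $k$ positive and $k$ negative coefficients. The pairs $(n_i,x_i)$ are distinct, $n_i\le d$, and both signs occur at level $0$. Take $(a,b)=(\underline H,\overline\lambda^2)$ and let $G_\pm^*$ be the positive and negative parts of the right side of \eqref{diff}. After multiplying $T$ by a small positive constant, we have $G_\pm\in\GG_k$. The terms of level $0$ give (a) and (b).

\emph{Case {\rm(ii)}.} Let $(a+n_j,b)$, $0\le j<s$, be atoms of $G_0^*$ along a longest chain, with $n_0=0$, and let $w_j$ be their masses. Take $x_1,\dots,x_{s-1}\in(0,1)$ from Lemma \ref{Lbirk}, and set
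\[
T(Q)=w_0\{Q(1)-Q(0)\}+\sum_{j=1}^{s-1}\frac{(w_j+\eps^{n_j}u_j)\,Q^{(n_j)}(x_j+\eps^{n_j}v_j)-w_jQ^{(n_j)}(x_j)}{\eps^{n_j}}.
\]
Clearly $T(1)=0$. For a polynomial $Q$, the value $T(Q)$ is a polynomial in $(\eps,u,v)$, which at $\eps=0$ equals
\[
w_0\{Q(1)-Q(0)\}+\sum_{j=1}^{s-1}\big\{u_jQ^{(n_j)}(x_j)+w_jv_jQ^{(n_j+1)}(x_j)\big\}.
\]
By Lemma \ref{Lbirk}, the equations $T(x^p)=0$, $1\le p\le2s-2$, form a nonsingular linear system in $(u,v)$ when $\eps=0$. The implicit function theorem gives a bounded solution $(u(\eps),v(\eps))$ for small $\eps$. With this choice $T$ vanishes on $\PP_{2s-2}$. The required bound on $|T(Q)|$ follows from the mean value theorem, since $n_j+1\le2s-2$ for $j\ge1$.

We obtain $G_-^*$ from $G_0^*$ by moving the $j$th atom of the chain to $(a+n_j,b-\eps x_j)$, for each $j\ge1$. To obtain $G_+^*$, we move it instead to $(a+n_j,b-\eps x_j-\eps^{n_j+1}v_j)$ and give it mass $w_j+\eps^{n_j}u_j$; we also move $(a,b)$ to $(a,b-\eps)$. Then \eqref{diff} holds, $G_\pm\in\GG_k$ for small $\eps$, and $G_\pm\to G_0$. The atoms at $(a,b-\eps)$ and $(a,b)$ give (a) and (b).
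\end{proof}

\begin{proof}[Proof of Theorem \ref{TH1}]
Take $G_\pm$ from Lemma \ref{Lpair}. Testing against a tent function of height and radius $c\eps$, centred at the atom in (a), and using \eqref{equiv}, we get $\norm{G_+-G_-}\ge c\eps$. By \eqref{fF}, (b) and (c),
\[
f_{G_-}(\omega)\ge c\,(b+\omega^2)^{-a-1/2},\qquad
|f_{G_+}(\omega)-f_{G_-}(\omega)|\le C\eps^\rho(b-\eps+\omega^2)^{-a-\rho-1/2}.
\]
Thus $|f_{G_+}/f_{G_-}-1|\le C\eps^\rho$ on $\R$.

Let $\Sigma_\pm$ be the two covariance matrices of the observations. By \eqref{spectral} they are positive definite, and the eigenvalues $\beta_1,\dots,\beta_N$ of $\Sigma_-^{-1}\Sigma_+$ satisfy $|\beta_l-1|\le C\eps^\rho$, whatever the times. With the same drift in both models, the Kullback--Leibler divergence is
\[
\frac12\sum_{l=1}^N(\beta_l-1-\log\beta_l)\le CN\eps^{2\rho}.
\]
Choose $\eps=\eps_0N^{-1/(2\rho)}$, with $\eps_0$ so small that this is at most $1/2$ and that, in case (ii), $G_\pm\in\GG_k(G_0,\eta)$. By Pinsker's inequality the two densities $p_\pm$ satisfy $\int\min(p_+,p_-)\ge1/2$. The triangle inequality now gives
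\[
\E_{G_+}\Vert\widetilde G-G_+\Vert+\E_{G_-}\Vert\widetilde G-G_-\Vert\ge\norm{G_+-G_-}\int\min(p_+,p_-)\ge c\eps.\qedhere
\]
\end{proof}

\section{Estimation of the noise parameters}\label{S4}

Fix any step $h>0$, let $N\ge4$, and consider the contrast
\begin{equation}\label{contrast}
\QQ_N(G)=\sum_{1\le j\le N/4}j^{-3}\big(\widehat U_j-U_j(G)\big)^2.
\end{equation}
It is continuous on the compact set $\GG_k$, so it has a measurable minimizer $\widehat G_N$. This estimator uses no knowledge of $\mu$, $G_0$ or $s(G_0)$.

\begin{theorem}\label{TH2}
For every fixed $h>0$, the following bounds hold uniformly in $\mu\in\R$.
\begin{itemize}
\item[{\rm\bf(i)}] $\sup_{G\in\GG_k}\E_G\Vert\widehat G_N-G\Vert\le CN^{-1/(2r)}$.
\item[{\rm\bf(ii)}] If $G_0$ is separated and $s=s(G_0)$, there is $\eta>0$ such that
\[
\sup_{G\in\GG_k(G_0,\eta)}\E_G\Vert\widehat G_N-G\Vert\le CN^{-1/(4s-2)}.
\]
\end{itemize}
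\end{theorem}

\begin{proof}
Take $L$, and $\eta$ in case (ii), from Lemma \ref{Lstab}. The loss is bounded, so we may assume that $N\ge4L$. If $G$ is the true parameter, then $\QQ_N(\widehat G_N)\le\QQ_N(G)$, and therefore
\[
\Vert\widehat G_N-G\Vert^{2\rho}\le C\max_{j\le L}|U_j(\widehat G_N)-U_j(G)|^2\le4CL^3\QQ_N(G).
\]
Lemma \ref{Lmom} gives $\E_G\QQ_N(G)\le CN^{-1}\sum_jj^{-2}$. Jensen's inequality completes the proof.
\end{proof}

The same proof works with a sufficiently large fixed number of terms in \eqref{contrast}. In \cite{EN} the number of moments equals the number of noise parameters. A standard orientation argument shows that this is impossible for $k\ge2$, whatever filters and steps are used.

\begin{theorem}\label{TH3}
If $k\ge2$, no continuous map from $\GG_k$ to $\R^{3k}$ is injective.
\end{theorem}

\begin{proof}
Let $O\subset\R^{3k}$ consist of the vectors $(\sigma_j^2,H_j,\lambda_j)_{j\le k}$ whose measure is separated. It is the product of an open simplex and the space of $k$ distinct points in an open rectangle. Hence it is open and connected. An injective continuous map on $\GG_k$ would induce a continuous, locally injective map $\Psi:O\to\R^{3k}$. By invariance of domain, $\Psi$ is a local homeomorphism, so its local degree is identically $1$ or identically $-1$. The exchange of the first two components preserves $O$, leaves $\Psi$ unchanged, and has determinant $(-1)^3=-1$. The local degrees at a point and at its image under this exchange are thus opposite, which is a contradiction.
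\end{proof}

\section{Estimation of finite gamma mixtures}\label{S5}

Let $K=[\underline a,\overline a]\times[\underline b,\overline b]\subset(0,\infty)^2$ have nonempty interior. Let $Z_1,\dots,Z_N$ be independent with density
\[
\int_K\frac{b^a}{\Gamma(a)}\,t^{a-1}e^{-bt}\,dP(a,b),\qquad t>0,
\]
where $P$ is a probability measure carried by at most $k$ points of $K$. We write $W_p$ for the Wasserstein distance of order $p$.

\begin{theorem}\label{TH4}
With $r=r(k,\lfloor\overline a-\underline a\rfloor)$,
\[
\inf_{\widetilde P}\sup_P\E_PW_1(\widetilde P,P)\asymp N^{-1/(2r)}.
\]
Suppose that $P_0$ has exactly $k$ atoms, all interior to $K$. Define $s=s(P_0)$ by \eqref{chain}, with $(a,b)$ in place of $(H,\lambda)$. Then the minimax risk over any sufficiently small fixed $W_1$-ball around $P_0$ is of order $N^{-1/(4s-2)}$.
\end{theorem}

\begin{remark}
The lower bounds of \cite{HN} for singular gamma mixtures are stated for $W_p$, with an exponent that tends to zero as $p$ grows. They have been read as excluding polynomial rates; see \cite{HN} and \cite[Example 4.17]{WN}. Theorem \ref{TH4} shows that for the fixed loss $W_1$, on a compact rectangle, the rate is always polynomial.
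\end{remark}

\begin{proof}[Proof of Theorem \ref{TH4}]
Let $\Theta$ correspond to $K$ as in Section \ref{S2}, and associate with $P$ the measure $G$ defined by $dG^*=b^a\Gamma(a)^{-1}dP$. For large $M$ all these measures have mass less than $M$, and they form the compact set $\{G\in\GG_k:\int F_G=1\}$. The density of $Z_1$ is $F_G$. On probability measures on $K$, the distance $W_1$ is equivalent to the bounded Lipschitz distance. As in \eqref{equiv}, it follows that $W_1(P_1,P_2)\asymp\norm{G_1-G_2}$.

For the upper bounds take $h=1$ and $\widehat U_j=N^{-1}\sum_i\kappa_j(Z_i)$. This statistic has mean $U_j(G)$ and variance at most $C/N$. The proof of Theorem \ref{TH2} applies to a minimizer of \eqref{contrast} over the compact set above.

For the lower bounds take $G_\pm$ from Lemma \ref{Lpair}, and put $I_\pm=\int F_{G_\pm}$ and $p_\pm=F_{G_\pm}/I_\pm$. By (b) and (c), $I_\pm\asymp1$ and $|I_+-I_-|\le C\eps^\rho$. In the local case $I_\pm\to1$, so the normalized mixing measures tend to $P_0$. Property (a) survives the normalization, so they are at distance at least $c\eps$ from each other. Finally, $|p_+-p_-|\le C|F_{G_+}-F_{G_-}|+C\eps^\rho p_-$, whence
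\[
\int\frac{(p_+-p_-)^2}{p_-}\le C\eps^{2\rho}\Big(1+\int_0^\infty t^{a+2\rho-1}e^{-(b-2\eps)t}dt\Big)\le C\eps^{2\rho}.
\]
The Kullback--Leibler divergence between the samples is thus at most $CN\eps^{2\rho}$. We conclude as in Theorem \ref{TH1}.
\end{proof}

\section{Conclusions}\label{S6}

We have found the global minimax rate for the noise parameters of a sum of $k$ tfBms on a compact rectangle, and the local rate at every separated model. The method of moments attains these rates at any fixed step, and no deterministic choice of times improves them. For $k\ge2$, the global rate deteriorates when the range of $H$ reaches length $1$, once more at length $2$, and never again. The same exponents govern finite gamma mixtures.

Some questions remain. The upper bounds use compactness, so they give neither explicit constants nor the least sufficient number of moments. For $k\ge2$ and $d\ge1$, the least favourable models in Theorem \ref{TH1}(i) contain components whose variance tends to zero. We have not determined the global rate in that case when all $\sigma_j^2$ are bounded below. We have also not treated observation times chosen sequentially from the data.

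\section*{Appendix A. Technical lemmas}

The first lemma is a Gaussian quadrature for a weight that changes sign. A suitable position of the sign change gains one degree of exactness and prescribes the signs of the coefficients.

\begin{lemma}\label{Lquad}
Let $\phi,\psi$ be continuous on $[0,1]$ and positive on $(0,1)$, and put $g_u=-\phi\mathbf 1_{(0,u)}+\psi\mathbf 1_{(u,1)}$. Let $q\ge1$ and $0\le p\le q$. There are $u\in(0,1)$, distinct points $y_1,\dots,y_q\in(0,1)$, and numbers $e_1,\dots,e_q$, of which $p$ are negative and $q-p$ are positive, such that
\begin{equation}\label{quad}
\int_0^1g_uQ=\sum_{l=1}^qe_lQ(y_l)\qquad\text{for all }Q\in\PP_{2q}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the bilinear form $B_u(Q,R)=\int_0^1g_uQR$ on $\PP_q$. In a fixed basis its eigenvalues $\beta_0(u)\le\dots\le\beta_q(u)$ are continuous in $u$. They are all positive at $u=0$ and all negative at $u=1$. Choose $u\in(0,1)$ with $\beta_p(u)=0$.

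Let $V\ne0$ belong to the kernel of $B_u$. Then $g_uV$ has at least $q+1$ sign changes in $(0,1)$. Indeed, otherwise some $R\in\PP_q$ would have the same sign as $g_uV$ almost everywhere, giving $B_u(V,R)>0$. Since $g_u$ changes sign once, $V$ has degree exactly $q$ and has $q$ simple zeros $y_l\in(0,1)$. This holds for every nonzero element of the kernel, so the kernel has dimension one. Hence $B_u$ has $p$ negative and $q-p$ positive eigenvalues.

Every $Q\in\PP_{2q}$ is the sum of its Lagrange interpolant at the $y_l$ and a product $VR$ with $R\in\PP_q$. Integrating against $g_u$ gives \eqref{quad}. In particular $B_u(R,R)=\sum_le_lR(y_l)^2$, and Sylvester's law of inertia gives the signs of the $e_l$.
\end{proof}

The next lemma is a special case of the generic solvability of Birkhoff problems under P\'olya's condition \cite{LJR}. We include the short proof.

\begin{lemma}\label{Lbirk}
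Let $n_1,\dots,n_{s-1}$ be integers with $1\le n_j\le2j-1$. There are $x_1,\dots,x_{s-1}\in(0,1)$ such that the functionals $Q^{(n_j)}(x_j)$ and $Q^{(n_j+1)}(x_j)$, $1\le j<s$, form a basis of the dual of $\PP_{2s-2}/\PP_0$.
\end{lemma}

\begin{proof}
Suppose that the first $2j-2$ functionals form a basis of the dual of $\PP_{2j-2}/\PP_0$, which is trivially so for $j=1$. Their common kernel in $\PP_{2j}$ is then spanned by $1$ and two polynomials $A,B$ of degrees $2j-1$ and $2j$. Since $n_j\le2j-1$, the polynomials $A^{(n_j)}$ and $B^{(n_j)}$ are nonzero and have different degrees. Their Wronskian is therefore a nonzero polynomial. Any $x_j\in(0,1)$ at which it does not vanish continues the induction.
\end{proof}

\begin{lemma}\label{Ltail}
If $F\in L^1(0,\infty)$ is positive on some interval $[t_0,\infty)$, then $\int F\kappa_j\ne0$ for some $j\ge1$.
\end{lemma}

\begin{proof}
Suppose that all these integrals vanish. Letting $j\to\infty$ gives $\int F=0$. Hence $\int F(t)(4e^{-z/t}-e^{-4z/t})\,dt=0$ for every $z=j^2h^2/4$. The bracket lies between $3e^{-z/t}$ and $4e^{-z/t}$. Taking $t_0>0$, we see that the integral is at least
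\[
3e^{-z/(2t_0)}\int_{2t_0}^\infty F-4e^{-z/t_0}\int_0^{t_0}|F|,
\]
which is positive for large $z$. This is a contradiction.
\end{proof}

\section*{Appendix B.}

\subsection*{B1. Counting sign changes}

Fix integers $k\ge1$, $d\ge0$ and a number $A>0$. Consider a functional \eqref{T} with $x_i\in(0,1)$, $n_i\in\{0,\dots,d\}$ and $\sum_i|\gamma_i|\le A$. Assume that at most $k$ coefficients are positive and at most $k$ are negative, and discard those that vanish. The nodes need not be distinct. Put
\[
\nu_n=\sum_{i:\,n_i=n}\gamma_i\delta_{x_i},\qquad D=\max_n\norm{\nu_n}.
\]
Let $m_n$ be the number of terms of level $n$, and let $E=\{n:m_n>0\}$.

\begin{lemma}\label{Lsign}
There is $c=c(k,d,A)>0$ such that $\max_{0\le p\le d+\rho}|T(x^p)|\ge cD^\rho$ in each of the following cases.
\begin{itemize}
\item[{\rm\bf(i)}] $\rho=r(k,d)$.
\item[{\rm\bf(ii)}] $\rho=2s-1$ with $1\le s\le k$, the set $E$ contains no chain of length $s+1$, and each level in $E$ has exactly two terms, whose coefficients have opposite signs and moduli greater than $dD$.
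\end{itemize}
\end{lemma}

\begin{proof}
For $x\in[0,1]$ define $S_{-1}=0$ and
\[
S_n(x)=\sum_{i:\,n_i\le n,\ x_i>x}\gamma_i\frac{(x_i-x)^{n-n_i}}{(n-n_i)!},\qquad n\ge0.
\]
Then $|S_n|\le A$, $S_n(0)=T(x^n)/n!$, $S_n(1)=0$, and
\begin{equation}\label{rolle}
S_n(x)-S_n(y)=\nu_n((x,y])+\int_x^yS_{n-1}\qquad(x<y).
\end{equation}
It suffices to bound $\delta=\max_{n\le d+\rho}|S_n(0)|$ from below. Since $D\le A$, we may assume that $D>0$ and $\delta\le D/2$.

\paragraph{i. Many consecutive $S_n$ are large.}
Integration by parts and \eqref{rolle} give, for $n\le d$,
\[
\norm{\nu_n}\le|\nu_n((0,1])|+\int_0^1|\nu_n((x,1])|\,dx\le\delta+3\max_{j\le d}\int_0^1|S_j|.
\]
Hence $\int_0^1|S_{n^*}|\ge D/6$ for some $n^*\le d$. The nodes cut $(0,1)$ into at most $2k+1$ open intervals, and on one of them, say $I$, we have $\int_I|S_{n^*}|\ge cD$. It follows that $|I|\ge cD$ and $\sup_I|S_{n^*}|\ge cD/|I|$.

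For $0\le j\le\rho$, the restriction of $S_{n^*+j}$ to $I$ is a polynomial of degree at most $d+\rho$, whose $j$th derivative is $\pm S_{n^*}$. Markov's inequality for polynomials gives
\begin{equation}\label{large}
\sup_I|S_{n^*+j}|\ge c|I|^j\sup_I|S_{n^*}|\ge cD|I|^{j-1}\ge c_1D^\rho,\qquad0\le j\le\rho,
\end{equation}
with $c_1=c_1(k,d,A)>0$.

\paragraph{ii. Alternations.}
For $-1\le n\le d+\rho$ put $\theta_n=2^{\,n-d-\rho-1}c_1D^\rho$. We assume that $\delta\le\theta_{-1}$ and derive a contradiction, which will prove the lemma. Let $\ell_n$ be the largest length of an increasing sequence of points at which $S_n$ alternates in sign and has modulus greater than $\theta_n$. It is finite because $S_n$ is piecewise polynomial. We have $\ell_{-1}=0$, and \eqref{large} gives $\ell_n\ge1$ for $n^*\le n\le n^*+\rho$.

Suppose that $\ell_n\ge1$, and fix such a sequence. Its points lie in $(0,1)$ and cut $(0,1]$ into $\ell_n+1$ intervals $J=(x,y]$. Since $|S_n(0)|\le\theta_{n-1}=\theta_n/2$ and $S_n(1)=0$, the differences $S_n(x)-S_n(y)$ alternate in sign and have modulus greater than $\theta_{n-1}$. Give each interval the sign of its difference.

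Call $J$ \emph{marked} if it contains a node of level $n$ whose coefficient has the sign of $J$. By \eqref{rolle} and $|J|\le1$, an unmarked interval contains a point at which $S_{n-1}$ has the sign of $J$ and modulus greater than $\theta_{n-1}$. At most $m_n$ intervals are marked. Deleting $m$ terms from an alternating sequence leaves an alternating subsequence that is shorter than the original by at most $2m$. Therefore
\begin{equation}\label{count}
\ell_{n-1}\ge\ell_n+1-2m_n\qquad\text{whenever }\ell_n\ge1.
\end{equation}

Let $n_0\in\{0,\dots,n^*\}$ be the smallest index such that $\ell_n\ge1$ for all $n_0\le n\le n^*+\rho$. Then $\ell_{n_0-1}=0$, so all the intervals of level $n_0$ are marked. Thus both signs occur among the coefficients of level $n_0$, and
\begin{equation}\label{base}
m_{n_0}\ge\ell_{n_0}+1\ge2.
\end{equation}

\paragraph{iii. Case (i).}
Put $m'=\sum_{n>n_0}m_n\le2k-m_{n_0}$. Summing \eqref{count} over $n_0<n\le n_0+r$ and using \eqref{base}, we get
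\begin{equation}\label{final}
r+2\le m_{n_0}+2m'\le4k-m_{n_0}\le4k-2.
\end{equation}
If $m'=0$, the first inequality gives $r\le2k-2$, contrary to \eqref{r}. Hence $m'>0$, which forces $k\ge2$ and $d\ge1$. If $d\ge2$, then $r=4k-3$, contrary to \eqref{final}.

There remains the case $d=1$, $r=4k-4$. Here $n_0=0$ because $m'>0$. By \eqref{final} and \eqref{base}, $m_0=2$ and $\ell_0=1$. Since $m_n=0$ for $n\ge2$, inequality \eqref{count} gives $\ell_1\ge\ell_r+r-1\ge4k-4$. At level $1$ there are thus at least $2k-2$ intervals of each sign. At most $k-1$ of each sign are marked, because level $0$ uses one coefficient of each sign. As $k\ge2$, there are unmarked intervals of both signs. This gives $\ell_0\ge2$, a contradiction.

\paragraph{iv. Case (ii).}
Let $n\in E$, and let $x'\le x''$ be its two nodes. We have
\[
S_n(x)=\nu_n((x,1])+\sum_{j<n}\int\frac{(y-x)_+^{n-j}}{(n-j)!}\,d\nu_j(y).
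\]
The integrands are $1$-Lipschitz and bounded by $1$ on $[0,1]$, so the sum has modulus at most $dD$. For $x\in[x',x'')$ the first term is a constant of modulus greater than $dD$. Hence $S_n$ has constant sign on $[x',x'')$, and at most one alternation point lies there. The nodes $x',x''$ therefore belong to the same interval or to adjacent intervals.

Deleting one term, or two adjacent terms, from an alternating sequence costs at most two. So \eqref{count} improves to $\ell_{n-1}\ge\ell_n+1-2\cdot\mathbf 1_E(n)$. By \eqref{base}, $n_0\in E$ and $\ell_{n_0}=1$. Summing over $n_0<n\le n_0+p$ gives
\[
2\,\big|E\cap(n_0,n_0+p]\big|\ge p,\qquad1\le p\le2s-1.
\]
Taking $p=2j-1$, we see that $E$ has at least $j$ elements in $(n_0,n_0+2j-1]$ for each $j=1,\dots,s$. Thus $n_0$ and the next $s$ elements of $E$ form a chain of length $s+1$, a contradiction.
\end{proof}

\subsection*{B2. Quantitative injectivity of the mapping $G\mapsto(U_j(G))_{j\le L}$}

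\begin{lemma}\label{Lstab}
Fix $h>0$. In each of the following cases there are $L\ge1$ and $c>0$ such that
\[
\max_{j\le L}|U_j(G)-U_j(G')|\ge c\norm{G-G'}^\rho.
\]
\begin{itemize}
\item[{\rm\bf(i)}] $\rho=r$, and $G,G'$ range over $\GG_k$.
\item[{\rm\bf(ii)}] $G_0$ is separated, $\rho=2s(G_0)-1$, $G'$ ranges over $\GG_k$, and $G$ ranges over $\GG_k(G_0,\eta)$ for a suitable $\eta>0$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (i) and then (ii) by the same argument. If the assertion fails, then for every $L$ there are $G_L\ne G_L'$ in $\GG_k$ with
\begin{equation}\label{contra}
\max_{j\le L}|U_j(G_L)-U_j(G_L')|<L^{-1}\norm{G_L-G_L'}^\rho.
\end{equation}
In case (ii) we may also require $\norm{G_L-G_0}\le1/L$, and then $G_L'\to G_0$ by (i). Since $G_0$ has $k$ atoms, each of $G_L,G_L'$ eventually has exactly one atom near each atom of $G_0$, and the positions and masses converge.

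We pass to subsequences freely and mostly omit the index $L$. Write
\[
G_L^*-(G_L')^*=\sum_{i=1}^{2k}\gamma_i\delta_{(a_i,b_i)},
\]
where the first $k$ terms come from $G_L^*$ and the others from $-(G_L')^*$. Zero coefficients are allowed, and $\sum_i|\gamma_i|$ is bounded. We may assume that $(a_i,b_i)\to(\bar a_i,\bar b_i)\in K$.

Put $i$ and $l$ in the same class when $\bar b_i=\bar b_l$ and $\bar a_i-\bar a_l$ is an integer. For a class $\CC$, let $b_\CC$ be the common value of the $\bar b_i$, and let $a_\CC$ be the smallest $\bar a_i$. For $i\in\CC$ we can write
\[
a_i=a_\CC+n_i+y_i,\qquad b_i=b_\CC-x_i,
\]
where $n_i\in\{0,\dots,d\}$ is fixed and $x_i,y_i\to0$. With $m=2k(d+1)+\rho$, define
\[
T_\CC(\Phi)=\sum_{i\in\CC}\gamma_i\,\partial_x^{n_i}\Phi(x_i,y_i),\qquad
\Delta_L=\max_\CC\max_{0\le p,q\le m}|T_\CC(x^py^q)|.
\]

\paragraph{i. A lower bound for $\Delta_L$.}
By \eqref{equiv} and the triangle inequality, there are a class $\CC$ and a level $n$ such that
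\begin{equation}\label{part}
\Big\Vert\sum_{i\in\CC,\ n_i=n}\gamma_i\delta_{(x_i,y_i)}\Big\Vert\ge c\norm{G_L-G_L'}.
\end{equation}
Choose $\beta\in\{0,1,\dots,4k^2\}$ so that the numbers $z_i=\frac12+x_i+\beta y_i$ satisfy $|z_i-z_l|\ge|y_i-y_l|/2$ for all $i,l\in\CC$. This is possible because each pair excludes at most one integer. Then
\[
|x_i-x_l|+|y_i-y_l|\le C|z_i-z_l|,
\]
and $z_i\in(0,1)$ for large $L$. A $1$-Lipschitz function of the points $(x_i,y_i)$ is thus a $C$-Lipschitz function of the points $z_i$. Consequently \eqref{part} remains true, with a smaller $c$, when $\delta_{(x_i,y_i)}$ is replaced by $\delta_{z_i}$.

We apply Lemma \ref{Lsign} to
\[
T(Q)=\sum_{i\in\CC}\gamma_iQ^{(n_i)}(z_i)=T_\CC\big(Q(\tfrac12+x+\beta y)\big),
\]
for which $D\ge c\norm{G_L-G_L'}$. In case (ii), each occupied level has two terms. Their nodes tend to $1/2$ and their coefficients tend to opposite nonzero limits, so $D\to0$. The levels contain no chain of length $s(G_0)+1$. Hence the hypotheses of Lemma \ref{Lsign}(ii) hold for large $L$. In both cases, expanding $(\frac12+x+\beta y)^p$ for $p\le d+\rho$ gives
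\begin{equation}\label{Delta}
\Delta_L\ge c\norm{G_L-G_L'}^\rho>0.
\end{equation}

\paragraph{ii. Passage to the limit.}
We may assume that $T_\CC(x^py^q)/\Delta_L\to\zeta_{\CC,p,q}$ for all $\CC$ and all $p,q\le m$. These limits are not all zero.

Let $\Phi$ be a fixed function that is smooth near the origin. Let $\Pi\Phi$ be its tensor product Hermite interpolant of degree at most $m$ in each variable, with the following nodes. In $x$ we take each $x_i$, $i\in\CC$, repeated $d+1$ times, and in $y$ we take each $y_i$, $i\in\CC$. Both lists are completed with zeros to length $m+1$. Then $T_\CC(\Phi)=T_\CC(\Pi\Phi)$.

All the nodes tend to zero. By Newton's formula and the continuity of divided differences, the coefficients of $\Pi\Phi$ converge to the Taylor coefficients of $\Phi$. Hence
\begin{equation}\label{limit}
\frac{T_\CC(\Phi)}{\Delta_L}\longrightarrow\sum_{p,q\le m}\frac{\zeta_{\CC,p,q}}{p!\,q!}\,\partial_x^p\partial_y^q\Phi(0,0).
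\end{equation}

\paragraph{iii. Conclusion.}
Fix $j$, and take
\[
\Phi_\CC(x,y)=\int_0^\infty t^{a_\CC+y-1}e^{-(b_\CC-x)t}\kappa_j(t)\,dt.
\]
Each differentiation in $x$ multiplies the integrand by $t$, so $U_j(G_L)-U_j(G_L')=\sum_\CC T_\CC(\Phi_\CC)$. Divide by $\Delta_L$. By \eqref{contra}, \eqref{Delta} and \eqref{limit}, we obtain $\int F\kappa_j=0$ for every $j\ge1$, where
\[
F(t)=\sum_\CC\sum_{p,q\le m}\frac{\zeta_{\CC,p,q}}{p!\,q!}\,t^{a_\CC+p-1}(\log t)^qe^{-b_\CC t}.
\]
The function $F$ is integrable. By the definition of the classes, the triples $(b_\CC,a_\CC+p,q)$ are distinct. One nonzero term therefore dominates the others as $t\to\infty$, and either $F$ or $-F$ is eventually positive. This contradicts Lemma \ref{Ltail}.
\end{proof}

\end{document}
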